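# LEVEL ENTROPY AND THE UNIFORM CONVERGENCE OF RATIOS

Claude

*Autonomous unpublished manuscript*

JANUARY 2027

Key words and phrases: empirical process, relative error, exponential bounds, entropy, level sets, martingales, restricted isometry.

AMS subject classification: Primary 60F15; Secondary 60E15, 94A12

## ABSTRACT

For countable classes of functions with values in $[0,1]$, and thresholds $h_n$ with $nh_n\to\infty$, this paper gives a necessary and sufficient condition for $\sup_f|P_nf-Pf|/(h_n+Pf)$ to converge to zero in probability, uniformly in $P$. The condition concerns the integrated Shannon entropy of the level sets of a random member of the class. Its sufficiency is proved without chaining. When it fails, no other estimator converges either. A related argument gives the threshold $n^{-1}\log n$ for squares of bounded functions whose class satisfies a martingale inequality. As a consequence, $O(s\log(2s)\log(2N))$ random samples from a uniformly bounded orthonormal system of $N$ functions give the restricted isometry property of order $s$, at any fixed accuracy.

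## SECTION 1: Introduction

Let $P_n$ be the empirical measure of independent observations $\xi_1,\dots,\xi_n$ from a distribution $P$. Kernel estimates and the risks of good prediction rules are averages $P_nf$ with small expected values, so their errors must be measured in relative terms. For a class $\mathcal F_n$ of non-negative functions, the natural quantity is

$$\sup_{\mathcal F_n}\frac{|P_nf-Pf|}{h_n+Pf}.$$

Pollard (1982) asked when such ratios converge to zero. He showed that $\log n=o(nh_n)$ suffices, whatever $P$ may be, for uniformly bounded classes whose $L^2$ packing numbers grow polynomially. He closed by asking whether the chaining in his proof was needed.

Many sufficient conditions have followed. See Alexander (1987), Haussler (1992), Li, Long and Srinivasan (2001), Giné and Koltchinskii (2006), Zhivotovskiy and Hanneke (2016), and Portier (2026). Baraud (2016) worked with level sets, as I shall, but assumed that they form VC classes. For a fixed class and constant $h_n$, the problem concerns absolute error, and exact criteria are known (Vapnik and Červonenkis 1971; Alon et al. 1997; see Alon et al. 2026 for rates). The theorem of Bednorz and Latała (2014) describes any symmetrized supremum, but through an optimal decomposition and an optimal chain.

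Theorem 2 settles the distribution-free convergence problem for arbitrary countable classes with values in $[0,1]$. Take a random member of the class, restrict it to $n$ points, and integrate the entropy of its level set over all levels. When $nh_n\to\infty$, the ratios converge exactly when this integral is negligible compared with $nh_n$ plus the expected sum of the function's values. The upper bound contains Pollard's theorem, rate included, and uses no chaining. By the lower bound, that argument succeeds whenever any estimator converges uniformly in $P$.

The same random function must serve at every level. Theorem 7 exploits this feature by making all levels share one entropy budget. Applied to bounded orthonormal systems, it removes a factor $\log s$ from the restricted isometry bound of Haviv and Regev (2016), the best earlier bound known to me. For fixed accuracy and a wide range of $s$, the result matches the lower bound of Błasiok et al. (2019).

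## SECTION 2: Statement of the results

Throughout, $\mathcal F$ is a countable class of measurable functions from a space $S$ into $[0,1]$, and $0<h\le1$. The letters $C$ and $c$ denote positive universal constants. Logarithms are natural, and $H$ is Shannon entropy. A *random member* of a class always takes finitely many values.

An estimator $T$ assigns to each sample and each $f$ a number $Tf$. Its error is

$$\Delta(T)=\sup_{\mathcal F}\frac{|Tf-Pf|}{h+Pf}.$$

**1 Definition:** Fix $x_1,\dots,x_n$ in $S$, with repetitions allowed. For a random member $f$ of $\mathcal F$, put $D_t=\{i:f(x_i)>t\}$. The *level entropy* and the *mass* of $f$ are

$$\mathcal H(f)=\int_0^1H(D_t)\,dt,\qquad m(f)=\mathbb E\sum_i f(x_i)=\int_0^1\mathbb E|D_t|\,dt.$$

Define

$$L(\mathcal F,n,h)=\sup\frac{\mathcal H(f)}{nh+m(f)},$$

the supremum running over all choices of the $n$ points and of $f$.

**2 Theorem:** Write $L=L(\mathcal F,n,h)$.

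(i) If $28\sqrt L\le\alpha\le1$ then, for every $P$,

$$\mathbb P\{\Delta(P_n)>\alpha\}\le8\exp(-nh\alpha^2/784).$$

(ii) Let $(nh)^{-1/2}\le\alpha\le1/16$. If some estimator satisfies $\mathbb P\{\Delta(T)\le\alpha\}\ge0.99$ for every finitely supported $P$, then $L\le C\sqrt\alpha$.

The proof is in Section 4.

**3 Corollary:** Suppose $nh_n\to\infty$, and put $L_n=L(\mathcal F_n,n,h_n)$. The following are equivalent:

(a) $\Delta(P_n)\to0$ in probability, uniformly in $P$;

(b) for some estimators $T_n$, $\Delta(T_n)\to0$ in probability, uniformly in $P$;

(c) $L_n\to0$.

If $\{\alpha_n\}$ is positive and bounded, with $L_n+(nh_n)^{-1}\log n=o(\alpha_n^2)$, then $\Delta(P_n)=o(\alpha_n)$ almost surely.

A fixed class satisfies (a) for every sequence with $\log n=o(nh_n)$ if and only if, for each $\varepsilon>0$, there is a constant $C_\varepsilon$ such that

$$\mathcal H(f)\le\varepsilon\,m(f)+C_\varepsilon\log n$$

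for all $n\ge2$, all choices of $n$ points, and all random members $f$.

Proof: The equivalences follow from Theorem 2, and the almost sure rate follows from part (i) and the Borel–Cantelli lemma.

The last display implies $L_n\le\varepsilon+C_\varepsilon(nh_n)^{-1}\log n$. Suppose instead that it fails for some $\varepsilon<1$. For each integer $r$ there is then an example, on $n_r$ points, with $\mathcal H(f)>\varepsilon m(f)+r\log n_r$. Since $\mathcal H(f)\le n_r\log2$, we have $r\log n_r\le n_r$, and we may pass to a subsequence along which $n_r$ increases. Take $nh_n=r\log n$ at $n=n_r$, and $h_n=1$ elsewhere. Then $L_{n_r}\ge\varepsilon$. □

**4 Example:** Pollard assumed that, for every probability measure $Q$, a $\delta$-separated subset of $\mathcal F$ in $L^2(Q)$ has at most $A\delta^{-W}$ members. Take $Q$ uniform on $x_1,\dots,x_n$, and $\delta=n^{-3/2}$. Each $f$ is then within $1/n$, at every $x_i$, of some $g$ from a list of at most $An^{3W/2}$ functions.

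Given $g$, membership of $i$ in $D_t$ is in doubt only if $|g(x_i)-t|\le1/n$. Integration over $t$ gives

$$\mathcal H(f)\le\log(An^{3W/2})+2\log2.$$

Thus $L_n=O((nh_n)^{-1}\log n)$. Corollary 3, applied separately to positive and negative parts, gives Theorem 2 of Pollard (1982). □

**5 Example:** For a class of sets, $\mathcal H(f)$ is the entropy of a random trace $D$ on the $n$ points. Maximizing over its distribution shows that $L\le\lambda$ if and only if

$$\sum_{\text{traces }D}e^{-\lambda|D|}\le e^{\lambda nh}$$

for every choice of the points. If each of $n$ points can be picked out singly, as with intervals, then $L\ge(\log n)/(nh+1)$. No estimator can then avoid the logarithm.

For functions, counting traces level by level gives the wrong answer. Let $\mathcal F$ consist of the finitely supported, rational-valued $f\ge0$ on the integers with $\sum_xf(x)\le1$. On $n$ distinct points, the logarithm of the number of possible $D_t$ has order $t^{-1}\log(nt)$ for $2/n<t<1/2$. Its integral has order $\log^2n$.

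On the other hand, with $m_t=\mathbb E|D_t|$, subadditivity gives $H(D_t)\le m_t\log(en/m_t)$. Since $\int m_t\,dt\le1$, concavity gives $\mathcal H(f)\le\log(en)$. Repeated points add no entropy, so this class has the threshold $n^{-1}\log n$. □

The same saving is available for much richer classes. The following condition is a form of martingale cotype (Pisier 1975).

**6 Definition:** A class $\mathcal A$ of real functions on $S$ has *square-function bound* $B$ if

$$\sum_s\mathbb E\,[M_s(X_s)-M_{s-1}(X_s)]^2\le B$$

whenever $a$ is a random member of $\mathcal A$ on a finite probability space, $\mathcal G_0\subseteq\mathcal G_1\subseteq\cdots$ is a filtration, $M_s=\mathbb E(a\mid\mathcal G_s)$, and each point $X_s$ is $\mathcal G_{s-1}$-measurable.

Lemma 15 supplies examples. In particular, the convex hull of $N$ functions bounded by one has square-function bound $2\log N$.

**7 Theorem:** Let $\mathcal A$ be a countable class of measurable functions with square-function bound $B>0$. Let $\psi:\mathbb R\times S\to[0,1]$ be measurable, with $|\psi(y,x)-\psi(y',x)|\le|y-y'|$. Let $\mathcal F$ consist of the functions $x\mapsto\psi(a(x),x)^2$ for $a$ in $\mathcal A$. If $0<\alpha\le1$ and

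$$nh\alpha^2\ge CB\log(2+n/B),$$

then, for every $P$,

$$\mathbb P\{\Delta(P_n)>\alpha\}\le8\exp(-c\,nh\alpha^2).$$

**8 Example:** Let $\phi_1,\dots,\phi_N$ be complex functions, orthonormal in $L^2(P)$, with $|\phi_j|\le R$. Let $0<\varepsilon<1$ and $1\le s\le N$. I claim that if

$$n\ge C\varepsilon^{-2}R^2s\,\log(2Rs/\varepsilon)\,\log(2N),$$

then, with probability at least $1-8\exp(-c\varepsilon^2n/(R^2s))$,

$$(1-\varepsilon)\|z\|_2^2\le P_n\Big|\sum_jz_j\phi_j\Big|^2\le(1+\varepsilon)\|z\|_2^2$$

for every $z$ in $\mathbb C^N$ with at most $s$ non-zero coordinates. This is the restricted isometry property.

By continuity, it is enough to treat a countable dense set of sparse unit vectors $z$. Let $a_1$ and $a_2$ be the real and imaginary parts of $\sum z_j\phi_j/(R\sqrt{2s})$. Since $\sum(|\mathrm{Re}\,z_j|+|\mathrm{Im}\,z_j|)\le\sqrt{2s}$, both lie in the convex hull of the $4N$ functions $\pm\mathrm{Re}\,\phi_j/R$ and $\pm\mathrm{Im}\,\phi_j/R$.

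Apply Theorem 7 with

$$\psi(y,x)=\min(|y|,1),\qquad B=2\log(4N),\qquad h=\frac1{2R^2s},\qquad\alpha=\frac\varepsilon3.$$

Its hypothesis holds because $y/\log(2+y)\ge Y$ whenever $Y\ge1$ and $y\ge CY\log(2Y)$. Orthonormality gives $P(a_1^2+a_2^2)=h$. Hence

$$|P_n(a_1^2+a_2^2)-h|\le3\alpha h=\varepsilon h,$$

which is the claim.

The problem goes back to Candès and Tao (2006) and Rudelson and Vershynin (2008). For fixed $\varepsilon$ and $R$, Bourgain (2014) obtained the sample size $s\log s\log^2N$, and Haviv and Regev (2016) obtained $s\log^2s\log N$. Błasiok et al. (2019) showed that order $s\log s\log(N/s)$ random rows of the Walsh matrix are necessary when $s$ and $N/s$ exceed a fixed power of $\log N$. The present order $s\log s\log N$ is therefore best possible for $s$ between that power and, say, $N^{0.9}$. □

**9 Example:** The dependence on $B$ and $n$ in Theorem 7 cannot be improved by any estimator. For an integer $B$, the indicators of $B$-element sets of integers have square-function bound $B$, by Lemma 15(i). A uniformly chosen $B$-subset of $n\ge3B$ distinct points has mass $B$ and level entropy at least $B\log(n/B)$. Fix $\alpha$ so small that Theorem 2(ii) gives $L\le1/2$. For $nh\ge\alpha^{-2}$, accuracy $\alpha$ with probability $0.99$ for every $P$ then forces $nh\ge B\log(n/B)$.

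Here are two further uses of Theorem 7. A loss with values in $[0,1]$ and a 2-Lipschitz derivative on $\mathbb R$ has a 1-Lipschitz square root. The theorem gives relative bounds for such losses with one logarithm. Srebro, Sridharan and Tewari (2010) had three, under the weaker assumption of a bound on Rademacher averages.

Next, let $P$ be uniform on the $d^2$ Pauli matrices $W$ of order $d$. Let $X$ be Hermitian, with rank at most $r$ and Frobenius norm one. The function $a(W)=r^{-1/2}\mathrm{tr}(WX)$ has $|a|\le1$ and $Pa^2=1/(rd)$. By Lemma 15(iii), order $rd\log^2d$ random measurements preserve all these norms to any fixed accuracy. The original bound of Liu (2011) was $rd\log^6d$. □

## SECTION 3: Entropy results

Write $U$ for the uniform distribution on $\{-1,1\}^n$, and $H(p)$ for the entropy of a coin with success probability $p$. The first lemma is a version of a standard bound on selection bias (Russo and Zou 2016).

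**10 Lemma:** Let $\sigma$ be uniform on a set $\Omega$ with $U(\Omega)=e^{-K}$, and let $A$ be a function of $\sigma$. Suppose that to each possible value $b$ of $A$ there correspond a function $Y_b$ on $\{-1,1\}^n$ and a number $v_b\ge0$, with $U\exp(\lambda Y_b)\le\exp(\lambda^2v_b/2)$ for all $\lambda>0$. Then

$$\mathbb E\,Y_A(\sigma)\le\sqrt{2(H(A)+K)\,\mathbb Ev_A}.$$

Proof: Let $\pi$ be the distribution of $A$. By Jensen's inequality,

$$\mathbb E\big[\lambda Y_A-\tfrac12\lambda^2v_A+\log\pi(A)\big]\le\log\Big(e^K\sum_b\pi(b)\,U\exp(\lambda Y_b-\tfrac12\lambda^2v_b)\Big)\le K.$$

Optimize over $\lambda$. □

The next lemma works in the opposite direction, turning entropy into correlation. It is a relative of Talagrand's (1994) lower bound for processes generated by exponential variables. Zadik (2026) gave a Bayesian proof of the corresponding Gaussian bound.

**11 Lemma:** Let $f=(f_1,\dots,f_n)$ be a random vector in $[0,1]^n$ with finitely many values. Put $\zeta_i=\log((1-u_i)/u_i)$, where the $u_i$ are independent and uniform on $(0,1)$. Let $\Gamma$ be the supremum of $\mathbb E\sum\zeta_if_i$ over all couplings of $\zeta$ and $f$. For $0<\eta\le1/4$,

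$$\Gamma\ge\tfrac18\eta\,\mathcal H(f)-11\eta^2m(f).$$

Proof: Fix $\theta$ in $[1,2]$ and an integer $J$. Put $t_j=\theta2^{-j}$. For $j=1,\dots,J$, and within each $j$ for $i=1,\dots,n$, consider the question "is $f_i>t_j$?" Skip it if coordinate $i$ has already received a yes.

Generate the answers from the $u_i$ as follows. When a question about coordinate $i$ is reached, $u_i$ is conditionally uniform on an interval $(u_0,1)$, where initially $u_0=0$. Let $p$ be the conditional probability of a yes, given the earlier answers, under the law of $f$. Write $u_i=u_0+(1-u_0)v$, and answer yes if $v\le p$. At the end, use fresh randomness to draw $f$ from its conditional law given all the answers.

This produces a coupling. Given the answers at any stage, the $u_i$ are independent and uniform on intervals.

For one question, let $\kappa$ be the conditional covariance of $\zeta_i$ with the indicator of a yes. I claim that

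$$p(1-p)\le\kappa\le1,\qquad H(p)\le3\kappa+u_0.\tag{12}$$

Up to a constant, $\zeta_i=\log(1-v)-\log u_i$. The second term decreases in $v$, so

$$\kappa\ge\mathrm{cov}\big(\log(1-v),1\{v\le p\}\big)=-(1-p)\log(1-p)\ge p(1-p).$$

Again up to a constant,

$$\zeta_i=\log\frac{1-v}v-r(v),\qquad r(v)=\log\Big(1+\frac{u_0(1-v)}v\Big).$$

The first term has covariance $H(p)$ with $1\{v\le p\}$. The function $r$ decreases, and $0\le r(v)\le\sqrt{u_0/v}$. Hence

$$0\le H(p)-\kappa\le2\sqrt{u_0p}\le u_0+p.$$

For $p\le1/2$, use $p\le2\kappa$. For $p>1/2$, use $-p\log p\le1-p\le2\kappa$, together with $-(1-p)\log(1-p)\le\kappa$. This proves (12).

Let $\kappa_j$ be the expected sum of the covariances in round $j$, and let $H_j$ be the expected sum of the entropies $H(p)$ in that round. The endpoint $u_0$ is at most the sum of the $p$'s of the earlier questions about the same coordinate, all of which received a no. Such a question contributes $p(1-p)\le\kappa$ in conditional expectation. Thus

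$$H_j\le3\kappa_j+\sum_{l<j}\kappa_l.$$

The chain rule gives $H(D_{t_j})\le\sum_{l\le j}H_l$. Summing the geometric series, we obtain

$$\sum_{j\le J}t_jH(D_{t_j})\le2\sum_{j\le J}t_jH_j\le8\sum_{j\le J}t_j\kappa_j.\tag{13}$$

Now compute the correlation. Given all the answers, $\zeta_i$ and $f_i$ are independent. So $\mathbb E\zeta_if_i$ is the expected sum of the products of the increments of their conditional means. The conditional mean of $\zeta_i$ starts at zero and moves only at questions about coordinate $i$. Therefore

$$\mathbb E\sum_i\zeta_if_i=\mathbb E\sum_{\text{questions}}\kappa\,(\mu_+-\mu_-),$$

where $\mu_+>t_j\ge\mu_-$ are the conditional means of $f_i$ after a yes and after a no. Questions with $p=0$ or $p=1$ contribute nothing.

If $\mu_+-\mu_-<\eta t_j$, the conditional mean of $|f_i-t_j|$ is less than $\eta t_j$. The event $|f_i-t_j|\le2\eta t_j$ then has conditional probability at least $1/2$. Since $0\le\kappa\le1$,

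$$\Gamma\ge\eta\sum_{j\le J}t_j\kappa_j-2\eta\sum_{j\ge1}t_j\sum_i\mathbb P\{|f_i-t_j|\le2\eta t_j\}.$$

Insert (13), let $J\to\infty$, and integrate against $d\theta/\theta$ over $[1,2]$. Each sum $\sum_jt_jg(t_j)$ becomes $\int_0^1g(t)\,dt$. For $y\ge0$, the set $\{t:|y-t|\le2\eta t\}$ has length at most $16\eta y/3$. Hence

$$\Gamma\log2\ge\tfrac18\eta\,\mathcal H(f)-\tfrac{32}3\eta^2m(f).$$

The independent coupling shows that $\Gamma\ge0$, and the result follows. □

The third lemma approximates a random function at every precision on a single budget. Charging each informative question to a bounded potential is familiar from Hardt and Rothblum (2010) and Raghavendra and Tan (2012). Here the potential is carried over from one precision to the next.

**14 Lemma:** Let $a$ be a random member of a class with square-function bound $B$. Fix $x_1,\dots,x_n$, an integer $J$, and $0<q<1$. Put $\delta_j=2^{-j}$. There are functions $\tau_1,\dots,\tau_J$ of $a$ such that, with $\hat a_j=\mathbb E(a\mid\tau_j)$,

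$$\mathbb P\{|a(x_i)-\hat a_j(x_i)|\ge\delta_j/4\}\le2q\qquad\text{for all }i,j,$$

and

$$\sum_j\delta_j^2H(\tau_j)\le22B\log(e/q).$$

Proof: Ask questions about $a$ in rounds $j=1,\dots,J$. Let $M$ denote the conditional mean of $a$ given the answers so far. In round $j$, look for an index $i$ and a sign for which the event

$$\pm\,(a(x_i)-M(x_i))\ge\delta_j/4$$

has conditional probability $p>q$. If there is one, take the first and ask whether that event occurs. Repeat until there is none.

Necessarily $p<1$, so each question splits the finite set of remaining values of $a$. The round therefore ends. Let $\tau_j$ be the whole record of answers at that time. The first assertion is the stopping rule.

A yes moves $M(x_i)$ by at least $\delta_j/4$. The conditional mean square of the increment is thus at least $p\delta_j^2/16$. The answer has entropy

$$H(p)\le p\log(e/p)\le p\log(e/q).$$

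Let $H_j$ be the expected sum of these entropies in round $j$. Definition 6, applied to the entire sequence of questions, gives

$$\sum_j\delta_j^2H_j\le16B\log(e/q).$$

Finally, $H(\tau_j)=\sum_{l\le j}H_l$ by the chain rule, and $\sum_{j\ge l}\delta_j^2\le\frac43\delta_l^2$. □

**15 Lemma:** The following classes have the stated square-function bounds.

(i) The functions $\langle w,\Phi(x)\rangle$ in a Hilbert space, with $\Phi$ fixed, $\|\Phi(x)\|\le1$ and $\|w\|^2\le B$: bound $B$.

(ii) The convex hull of $N$ functions with values in $[-1,1]$: bound $2\log N$.

(iii) The functions $W\mapsto\mathrm{tr}(WX)$ on Hermitian matrices of order $d$ and operator norm at most one, where $X$ is Hermitian with trace norm at most one: bound $2\log(2d)$.

Moreover, any class $\mathcal A$ with square-function bound $B$ satisfies

$$U\sup_{\mathcal A}\sum_{i\in A}\sigma_ia(x_i)\le\sqrt{B|A|}$$

for all points $x_1,\dots,x_n$ and every set of indices $A$.

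Proof: Part (i) follows from the orthogonality of the increments of $\mathbb E(w\mid\mathcal G_s)$.

For (ii), let $\pi_s$ be the conditional mean of a vector of convex weights representing $a$. By Pinsker's inequality,

$$[M_s(X_s)-M_{s-1}(X_s)]^2\le\|\pi_s-\pi_{s-1}\|_1^2\le2\,\mathrm{KL}(\pi_s\,\|\,\pi_{s-1}).$$

The expected divergence equals $\mathbb EH(\pi_{s-1})-\mathbb EH(\pi_s)$. These differences sum to at most $\log N$.

For (iii), write $X=X'-X''$, with $X'$ and $X''$ positive semidefinite and of total trace one. Repeat the argument for the density matrix $\mathrm{diag}(X',X'')$ and the observable $\mathrm{diag}(W,-W)$, using von Neumann entropy and the quantum Pinsker inequality.

For the last assertion, let $a$ be any function of the signs, and reveal the signs indexed by $A$ one at a time. Then $\mathbb E\sigma_ia(x_i)$ is the expected product of $\sigma_i$ with the increment of $M(x_i)$ at the step that reveals $\sigma_i$. Sum, and apply the Cauchy–Schwarz inequality. □

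## SECTION 4: Proofs of Theorems 2 and 7

Write $k=nh$. The two upper bounds share the stages of symmetrization and conditioning. Integration then proves Theorem 2(i), and slicing proves Theorem 7. The last two stages, randomization and stratification, prove Theorem 2(ii).

### SYMMETRIZATION

Both upper bounds are trivial if $\alpha^2k<2$, so assume otherwise. Put $\beta=\alpha/14$. For $x$ in $S^n$, define

$$\Omega_x=\Big\{\sigma:\ \sum_i\sigma_if(x_i)>\beta\Big(k+\sum_if(x_i)\Big)\text{ for some }f\in\mathcal F\Big\}.$$

The usual pair-swapping argument, as in Pollard (1982), gives

$$\mathbb P\{\Delta(P_n)>\alpha\}\le8\sup_xU(\Omega_x).\tag{16}$$

Here are the details. On the event at the left, take the first $f$ with $|P_nf-Pf|>\alpha w$, where $w=h+Pf$. Let $P_n'$ come from an independent sample $\xi_1',\dots,\xi_n'$. The variance of $P_n'f$ is at most $Pf/n\le w^2/(4k)$. With conditional probability at least $1/2$, therefore, $|P_n'f-Pf|\le\alpha w/2$.

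In that case $D=|P_nf-P_n'f|$ exceeds $\alpha w/2$, and

$$h+P_nf+P_n'f\le h+2P_n'f+D\le3w+D<7D/\alpha.$$

Swapping $\xi_i$ with $\xi_i'$ according to independent signs does not change the joint distribution. The event just obtained becomes the event that, for some $f$,

$$\Big|\sum_i\sigma_i[f(\xi_i)-f(\xi_i')]\Big|>\frac\alpha7\Big(k+\sum_if(\xi_i)+\sum_if(\xi_i')\Big).$$

This forces $\sigma$ or $-\sigma$ to belong to $\Omega_\xi$ or $\Omega_{\xi'}$, which proves (16).

### CONDITIONING

Fix $x$ with $U(\Omega_x)=e^{-K}>0$. Let $\sigma$ be uniform on $\Omega_x$, and choose for each $\sigma$ a function $f$ that witnesses its membership. Then $f$ is a random member of $\mathcal F$. With $m=m(f)$,

$$\beta(k+m)\le\mathbb E\sum_i\sigma_if(x_i).\tag{17}$$

It remains to deduce that $K$ is large.

### INTEGRATION

Write $f(x_i)=\int_0^11\{i\in D_t\}\,dt$. Apply Lemma 10 at each level, with $A=D_t$ and $v_A=|D_t|$. By the Cauchy–Schwarz inequality,

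$$\beta(k+m)\le\int_0^1\sqrt{2(H(D_t)+K)\,\mathbb E|D_t|}\;dt\le\sqrt{2(\mathcal H(f)+K)\,m}.$$

Consequently

$$\tfrac12\beta^2(k+m)\le\mathcal H(f)+K\le L(k+m)+K.$$

The hypothesis says that $L\le\beta^2/4$. Hence $K\ge\beta^2k/4=\alpha^2k/784$, and Theorem 2(i) follows from (16).

### SLICING

In the setting of Theorem 7, the witness has the form $f(x_i)=g_i^2$, where $g_i=\psi(a(x_i),x_i)$ and $a$ is a function of $\sigma$. Put $q=B/n$ and $\ell=\log(e/q)$. If the constant in the hypothesis is large enough, then $q\le1/2$, and $B\ell$ is as small a multiple of $\beta^2k$ as we please.

Like Bourgain (2014) and Haviv and Regev (2016), I separate the values of the function by size. Let $\delta_j=2^{-j}$, and let $J$ be the first index with $\delta_J^2\le q$. Then $J\le\ell$. For $0\le y\le1$,

$$y^2=\min(y,\delta_J)^2+\sum_{j=1}^J\varphi_j(y),\qquad\varphi_j(y)=\min(y,2\delta_j)^2-\min(y,\delta_j)^2.$$

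The function $\varphi_j$ vanishes on $[0,\delta_j]$, takes values in $[0,3\delta_j^2]$, and is $4\delta_j$-Lipschitz. The first term of the decomposition contributes at most $nq=B$ to (17).

Apply Lemma 14 to $a$, and put

$$A_j=\{i:\psi(\hat a_j(x_i),x_i)>3\delta_j/4\}.$$

Call $i$ exceptional for $j$ if $|a(x_i)-\hat a_j(x_i)|\ge\delta_j/4$. For each $j$, the expected number of exceptional indices is at most $2B$. For every other index, $g_i>\delta_j$ implies $i\in A_j$, which in turn implies $g_i>\delta_j/2$. Since $\sum\delta_j^2\le1/3$, it follows that

$$\mathbb E\sum_j\sum_{i\notin A_j}\varphi_j(g_i)\le2B,\qquad V:=\sum_j\delta_j^2\,\mathbb E|A_j|\le6m+B.\tag{18}$$

For a fixed set of indices $A$, define

$$Z_{j,A}(\sigma)=\sup_{a'\in\mathcal A}\sum_{i\in A}\sigma_i\,\varphi_j\big(\psi(a'(x_i),x_i)\big).$$

The contraction principle (Ledoux and Talagrand 1991, Section 4.2) says that applying $\Lambda$-Lipschitz maps to the coordinates multiplies the mean of such a supremum by at most $\Lambda$. Together with Lemma 15, it gives

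$$UZ_{j,A}\le4\delta_j\sqrt{B|A|}.$$

Changing one sign in $A$ changes $Z_{j,A}$ by at most $6\delta_j^2$. By the bounded differences inequality (McDiarmid 1989), $Z_{j,A}-UZ_{j,A}$ satisfies the hypothesis of Lemma 10 with $v_A=9\delta_j^4|A|$. The set $A_j$ is determined by $\tau_j$, so

$$\mathbb EZ_{j,A_j}(\sigma)\le4\delta_j\sqrt{B\,\mathbb E|A_j|}+3\delta_j^2\sqrt{2(H(\tau_j)+K)\,\mathbb E|A_j|}.$$

Sum over $j$, using the Cauchy–Schwarz inequality, Lemma 14, and (18). Inequality (17) becomes

$$\begin{aligned}\beta(k+m)&\le3B+4\sqrt{BJV}+3\sqrt{2V(22B\ell+K/3)}\\&\le3B+C_1\sqrt{(k+m)(B\ell+K)},\end{aligned}$$

with $C_1$ universal. Choose the constant in the hypothesis so that $3B\le\beta k/2$ and $B\ell\le\beta^2k/(8C_1^2)$. Then $K\ge\beta^2k/(8C_1^2)$, and Theorem 7 follows from (16).

### RANDOMIZATION

Now assume the hypothesis of Theorem 2(ii). Fix $x_1,\dots,x_n$, a number $k'\ge k$, and a random member $f$ for which $\sum f(x_i)\le k'$ always. I shall prove that

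$$\mathcal H(f)\le C\sqrt\alpha\;k'.\tag{19}$$

Choose $w=(w_1,\dots,w_n)$ uniformly from the simplex, and put $P_w=\sum w_i\delta_{x_i}$. Generate the sample by drawing $n$ labels from $w$. Let $N_i$ count the occurrences of label $i$. Given the labels, $w$ has the law of $\gamma/G$, where the $\gamma_i$ are independent gamma variables with shapes $1+N_i$, and $G=\sum\gamma_i$.

Call $w$ *good* if $|Tg-P_wg|\le\alpha(h+P_wg)$ for every $g$ in $\mathcal F$. With probability at least $0.9$, the labels make the posterior probability of a good $w$ at least $0.9$.

Put

$$b(g)=k+\sum_i(1+N_i)g(x_i).$$

Since $\mathbb EN_i=1$ and $\mathbb EN_i(N_i-1)\le2$, we have $\mathbb E(1+N_i)^2\le6$. Taking $f$ independent of the labels, we get $\mathbb Eb(f)^2\le(1+\sqrt6)^2k'^2\le12k'^2$. By Markov's inequality, we can therefore fix labels for which good $w$ have posterior probability at least $0.9$ and also

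$$\mathbb E\,b(f)^2\le24k'^2.\tag{20}$$

The values of $T$ are now fixed.

For any one $g$, the posterior mean of $nP_wg$ is $\frac12\sum(1+N_i)g(x_i)$. So $n(h+P_wg)\le b(g)$ with posterior probability at least $1/2$, and hence for some good $w$. This gives $n(h+Tg)\le(1+\alpha)b(g)$. It follows that all good $w$ and $w'$ satisfy

$$n(h+P_wg)\le2b(g),\qquad n|P_wg-P_{w'}g|\le4\alpha\,b(g)\qquad\text{for every }g.$$

Let $\gamma'$ be an independent copy of $\gamma$, with sum $G'$, and put $w'=\gamma'/G'$. Both $G$ and $G'$ have mean and variance $2n$. With probability at least $0.76$, both $w$ and $w'$ are good and both sums lie within $10\sqrt n$ of $2n$. Since $n^{-1/2}\le\alpha$, we then have

$$\Big|\sum_i(\gamma_i-\gamma_i')g(x_i)\Big|\le G\,|P_wg-P_{w'}g|+|G-G'|\,P_{w'}g\le88\alpha\,b(g).$$

Define a seminorm by $\|y\|=\max_g|\sum y_ig(x_i)|/b(g)$, where $g$ runs over the values of $f$. We have shown that $\mathbb P\{\|\gamma-\gamma'\|\le88\alpha\}\ge0.76$.

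The vector $\gamma-\gamma'$ has a log-concave distribution. For such a vector, Borell's (1974) lemma states that a seminorm bounded by $\rho$ with probability at least $2/3$ has second moment at most $C\rho^2$. Thus $\mathbb E\|\gamma-\gamma'\|^2\le C\alpha^2$.

Each $\gamma_i$ is a standard exponential variable $e_i$ plus an independent remainder, and $\mathbb E(\gamma-\gamma'\mid e)=e-\mathbf 1$. Jensen's inequality gives $\mathbb E\|e-\mathbf 1\|^2\le C\alpha^2$. The vector $\zeta$ of Lemma 11 has coordinates

$$\zeta_i=(-\log u_i-1)-(-\log(1-u_i)-1).$$

It is the difference of two vectors each distributed as $e-\mathbf 1$, so $\mathbb E\|\zeta\|^2\le C\alpha^2$ as well.

For every coupling of $\zeta$ with $f$, the Cauchy–Schwarz inequality and (20) now give

$$\mathbb E\sum_i\zeta_if(x_i)\le\mathbb E\big[\|\zeta\|\,b(f)\big]\le C\alpha k'.$$

Lemma 11, with $\eta=\sqrt\alpha$, yields (19).

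### STRATIFICATION

Let $f$ be an arbitrary random member. Let $r$ be the least non-negative integer with $\sum f(x_i)\le2^rk$, so that $2^rk\le k+2\sum f(x_i)$. Comparison with the distribution that puts mass $2^{-r-1}$ at $r$ shows that

$$H(r)\le\mathbb E(r+1)\log2\le\mathbb E2^r.$$

Use $H(D_t)\le H(r)+H(D_t\mid r)$, and apply (19) conditionally on $r$. The result is

$$\mathcal H(f)\le(k^{-1}+C\sqrt\alpha)\,\mathbb E2^rk\le(k^{-1}+C\sqrt\alpha)\,(k+2m(f)).$$

Since $k^{-1}\le\alpha^2$, Theorem 2(ii) is proved.

Some questions remain. Theorem 2 decides whether the ratios converge, but its bounds on the error, of orders $\sqrt L$ and $L^2$, do not determine the exact rate. Can the lower bound be raised to order $L$? For signed functions weighted by $P|f|$, I have proved only sufficiency, through positive and negative parts. Finally, Lemma 14 needs points that are chosen adaptively. I do not know whether Theorem 7 survives if the square-function bound is replaced by its non-adaptive consequence, the Rademacher bound of Lemma 15.
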